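# The Exact Parameter Region of an Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Scheme for Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scheme of Ungchittrakool and Artsawang in which one inertial extrapolation is followed by two relaxed steps with the same mapping, separated by a Tikhonov factor $\rho_k$. Fix $\kappa<1$, $\theta\in[0,1)$ and constant relaxation parameters $s,t\ge0$. We prove that the scheme converges strongly to the fixed point of minimal norm for every $\kappa$-strict pseudo-contraction on a Hilbert space that has a fixed point, every inertial sequence in $[0,\theta]$, and every $(\rho_k)\subset[0,1]$ with $\rho_k\to1$ and $\sum(1-\rho_k)=\infty$, if and only if $(s,t)\notin\{0,1-\kappa\}^2$ and
$$s^2+t^2+\frac{\theta(1+\theta)}{(1-\theta)^2}(s+t)^2\le(1-\kappa)(s+t).$$
No summability condition on the iterates or bounded variation of the parameters is needed. Sufficiency extends to summable errors and, when the inequality is strict, to arbitrary convergent relaxation sequences. The region contains parameters for which the composition of the two steps need not be averaged, or even quasi-nonexpansive. We apply the result to three-operator monotone inclusions.

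*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10.

*Key words and phrases.* Krasnosel'skiĭ–Mann algorithm; Ishikawa iteration; inertia; strict pseudo-contraction; monotone inclusion.

## 1. Introduction

Let $H$ be a real Hilbert space. We write $I$ for its identity, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $r^+=\max\{r,0\}$. Given $\kappa<1$, a mapping $T:H\to H$ is a *$\kappa$-strict pseudo-contraction* [1] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad \forall x,y\in H.$$
Equivalently, $\kappa I+(1-\kappa)T$ is nonexpansive. A mapping is *$\lambda$-averaged*, where $0<\lambda<1$, if it equals $(1-\lambda)I+\lambda R$ with $R$ nonexpansive.

**Fixed Point Problem.** The set $F(T)$ of fixed points of a strict pseudo-contraction is closed and convex. When it is nonempty, we seek its element of least norm, $P_{F(T)}(0)$.

For nonexpansive $T$, the Krasnosel'skiĭ–Mann iteration converges in general only weakly. Strong convergence can be enforced by an anchor, as in the work of Halpern [2] and Wittmann [3], or by a Tikhonov factor, as in that of Boţ, Csetnek and Meier [4]. Ungchittrakool and Artsawang [5] combined the latter device with inertia and a second relaxed step:
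$$\begin{cases}w_k=u_k+\theta_k(u_k-u_{k-1}),\\ v_k=(1-s_k)w_k+s_kTw_k,\\ u_{k+1}=(1-t_k)\rho_kv_k+t_kT(\rho_kv_k)+\varepsilon_k.\end{cases}\tag{1.1}$$
Their Theorem 3.1 gives $u_k\to P_{F(T)}(0)$ for nonexpansive $T$. It assumes $s_k,t_k\in[0,1)$, $\sum(1-s_k)<\infty$, $\limsup t_k<1$, $\rho_k\to1$, $\sum(1-\rho_k)=\infty$, bounded variation of $(t_k)$ and $(\rho_k)$, summable errors, and
$$\sum_k\theta_k\|u_k-u_{k-1}\|<\infty.\tag{1.2}$$
Condition (1.2) involves the iterates and reduces the inertial term to a summable perturbation.

For methods with a single relaxed step, such a condition can be avoided. Alvarez and Attouch [6] did so for the proximal method. Put
$$f(\theta)=\frac{\theta(1+\theta)}{(1-\theta)^2},\qquad 0\le\theta<1.$$
For a $\lambda$-averaged mapping and $\theta_k\uparrow\theta$, the inertial iteration converges weakly if $f(\theta)<(1-\lambda)/\lambda$; see Maulén, Fierro and Peypouquet [7, Remark 5 and Theorem 6] and the related work of Attouch and Cabot [8]. Strong convergence without (1.2) is known for other anchored or regularized splitting methods, under sufficient bounds on the inertia [9–11].

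For $s,t\in(0,1)$, the composition $((1-t)I+tT)\circ((1-s)I+sT)$ is $\frac{s+t-2st}{1-st}$-averaged [12]. The weak convergence condition above then reads
$$f(\theta)<\frac{(1-s)(1-t)}{s+t-2st}.\tag{1.3}$$
This permits no inertia when $s=1$, which is the regime of [5]. In that regime the composition need not be averaged. Indeed, for $0\le\kappa<1$, the mapping $Tx=\max\{x,-\frac{1+\kappa}{1-\kappa}x\}$ on $\mathbb R$ is a $\kappa$-strict pseudo-contraction with $((1-t)I+tT)\circ T=T$. It is not averaged, and for $\kappa>0$ it moves $-1$ farther from the fixed point $0$.

We show that the correct condition for (1.1) is
$$f(\theta)\le\Gamma_\kappa(s,t):=\frac{(1-\kappa)(s+t)-s^2-t^2}{(s+t)^2}.\tag{1.4}$$
For constant relaxation parameters outside the four points $\{0,1-\kappa\}^2$, it is necessary and sufficient for strong convergence over the whole class of mappings and control sequences (Corollary 3.1). Theorem 3.1 also covers errors and sequences $s_k\to s$, $t_k\to t$. A condition on their speed of convergence is needed only when equality holds in (1.4).

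For $s,t\in(0,1)$, the number $\Gamma_0(s,t)$ exceeds the right side of (1.3) by
$$\frac{st(s-t)^2}{(s+t)^2(s+t-2st)},$$
and it stays positive at $s=1$. Consequently, when $s_k\to1$ and $t_k\to t\in(0,1)$, the scheme of [5] tolerates a positive constant inertia and some expansive mappings, and (1.4) gives the exact trade-off between the two.

The proof uses the fact that both steps involve the same mapping. It compares the last residual of one iteration with the first residual of the next, across the inertial step. This allows a short step to compensate for one that is too long to be stable on its own. Such compensation is known in other settings, including gradient descent [13] and randomly relaxed iterations [14].

Section 2 contains the tools. Section 3 proves convergence and sharpness, and recovers [5, Theorem 3.1] in full. Section 4 treats monotone inclusions, and Section 5 concludes.

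## 2. Preliminaries

In this section $T$ is nonexpansive, $F(T)\neq\emptyset$, $p=P_{F(T)}(0)$ and $A=I-T$. Then $A$ is $2$-Lipschitz, and
$$\|Ax-Ay\|^2\le2\langle x-y,Ax-Ay\rangle,\qquad\forall x,y\in H.\tag{2.1}$$
The first two parts of the next lemma are classical. The third allows a step in a direction other than the residual.

**Lemma 2.1.** *Let $x,n\in H$, $b=Ax$ and $r,h\ge0$.*

1. $\|x-rb-p\|^2\le\|x-p\|^2-r(1-r)\|b\|^2$.
2. *If $0<r<1$ and $g=A(x-rb)$, then $\|g\|^2\le\|b\|^2-\frac{1-r}{r}\|g-b\|^2$.*
3. *If $q=r+h\in(0,1)$ and $g=A(x-rb-hn)$, then $\|g\|^2\le\|b\|^2+\frac{h^2}{q(1-q)}\|n-b\|^2$.*

*Proof.* For (1), expand the square and use (2.1) with $y=p$. In (3), put $e=g-b$. By (2.1), $\|e\|^2\le-2q\langle e,b\rangle-2h\langle e,n-b\rangle$. Hence
$$q(\|g\|^2-\|b\|^2)\le-(1-q)\|e\|^2-2h\langle e,n-b\rangle\le\frac{h^2}{1-q}\|n-b\|^2.$$
This proves (3). The first inequality with $h=0$ gives (2). □

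Let $(\alpha_k)\subset[0,1]$ satisfy $\sum\alpha_k=\infty$. We call a nonnegative sequence $(\nu_k)$ *negligible* if $\nu_k\le\nu_k'+\alpha_k\xi_k$, where $\nu'_k,\xi_k\ge0$, $\sum\nu_k'<\infty$ and $\xi_k\to0$.

**Lemma 2.2** ([15, Lemma 2.5]). *If $c_k\ge0$, $(\nu_k)$ is negligible, and $c_{k+1}\le(1-\alpha_k)c_k+\nu_k$ for all large $k$, then $c_k\to0$.*

**Lemma 2.3.** *For every $\zeta>0$ there is $K\ge0$ such that*
$$\langle p,p-x\rangle\le\zeta(1+\|x-p\|^2)+K\|Ax\|,\qquad\forall x\in H.$$

*Proof.* Otherwise there are points $x_j$ with $\langle p,p-x_j\rangle>\zeta(1+\|x_j-p\|^2)+j\|Ax_j\|$. Then $(x_j)$ is bounded and $Ax_j\to0$. By the demiclosedness principle [16], a weak cluster point $z$ of $(x_j)$ lies in $F(T)$. It satisfies $\langle p,p-z\rangle\ge\zeta$, whereas the characterization of the projection gives $\langle p,p-z\rangle\le0$. □

## 3. Main Results

**Algorithm 3.1.** Choose $u_0,u_1\in H$, parameters $\theta_k,s_k,t_k\ge0$ and $\rho_k\in[0,1]$, and errors $\varepsilon_k\in H$. For $k\ge1$, compute $w_k,v_k,u_{k+1}$ by (1.1).

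From now on $\alpha_k=1-\rho_k$, $d_k=u_k-u_{k-1}$ and $p=P_{F(T)}(0)$. We fix $\kappa<1$ and $\theta\in[0,1)$.

**Assumption 1.**

1. $s_k\to s$ and $t_k\to t$, with $s,t\in[0,\infty)$.
2. $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
3. The sequence $\|\varepsilon_k\|$ is negligible.
4. The sequence $(\theta_k-\theta)^+\|d_k\|$ is negligible.

Item (4) holds automatically for every sequence $(\theta_k)\subset[0,\theta]$, monotone or not. We state it in this form so that it also includes (1.2), with $\theta=0$.

**Assumption 2.** We have $(s,t)\notin\{0,1-\kappa\}^2$, and one of the following holds:

- (a) $f(\theta)<\Gamma_\kappa(s,t)$;
- (b) $f(\theta)=\Gamma_\kappa(s,t)$, and the sequence $|s_k-s|+|t_k-t|$ is negligible.

**Remark 3.1.** We shall use two reductions.

First, replace $T$ by $\kappa I+(1-\kappa)T$ and divide $s_k,t_k$ by $1-\kappa$. The iterates and the fixed points do not change, and $\Gamma_\kappa(s,t)=\Gamma_0(\frac{s}{1-\kappa},\frac{t}{1-\kappa})$. We may therefore take $\kappa=0$, provided we allow relaxation parameters larger than $1$.

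Second, write $u_{k+1}=U_kw_k+\varepsilon_k$, where $U_k$ is the mapping defined by the last two lines of (1.1). It is Lipschitz with the bounded constant $(1+2s_k)(1+2t_k)$. By Assumption 1(4), the same sequence $(u_k)$ is generated with the coefficients $\min\{\theta_k,\theta\}$ and other negligible errors. We may therefore take $\theta_k\le\theta$.

The next two lemmas are stated under Assumptions 1 and 2, with $F(T)\ne\emptyset$, after these reductions. Put
$$A=I-T,\qquad\Lambda=s+t>0,\qquad G=s(1-s)+t(1-t)\ge0.$$
Since $f$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$, there is a unique $\theta_*\in[\theta,1)$ with $f(\theta_*)=G/\Lambda^2$. Following Attouch and Cabot [8], we use the weights $\tau_k=1+\sum_{j\ge k}\theta_k\cdots\theta_j$. They satisfy
$$\tau_k=1+\theta_k\tau_{k+1},\qquad1\le\tau_k\le\frac1{1-\theta_*}.\tag{3.1}$$

We first analyze one step with the limiting parameters, without regularization or error. To an index $k$ and a pair $(u,d)\in H^2$ we attach
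$$a=A(u+\theta_kd),\quad b=A(u+\theta_kd-sa),\quad d'=\theta_kd-sa-tb,\quad u'=u+d',$$
$$W_k(u,d)=\theta_k(1+\theta_k)\|d\|^2-s(1-s)\|a\|^2-t(1-t)\|b\|^2.$$
The residuals attached in the same way to $k+1$ and $(u',d')$ are denoted by $a',b'$.

**Lemma 3.1.** *There are $\mu>0$ and functions $Q_k:H^2\to\mathbb R$ with the following properties. Each $Q_k(u,d)$ is a linear combination of inner products of $d,a,b$, with coefficients bounded uniformly in $k$. For all $k$ and $(u,d)$,*
$$Q_{k+1}(u',d')-Q_k(u,d)+\tau_{k+1}W_k(u,d)\le-\mu\big(\|d'-d\|^2+(\theta_*-\theta_k)\|d\|^2\big),\tag{3.2}$$
$$\mathcal E_k(u,d):=\tau_k\|u-p\|^2-(\tau_k-1)\|u-d-p\|^2+Q_k(u,d)\ge\mu\big(\|u-p\|^2+\|d\|^2\big).\tag{3.3}$$

*Proof.* **Case 1: $G>0$.** Then $\theta_*>0$.

*Step 1: the constants.* Set
$$L=\frac{\Lambda}{1-\theta_*},\quad h=\theta_*L,\quad\omega=\frac G\Lambda,\quad c=\frac{st(s-t)}\Lambda,\quad m=\max\{h,\theta_*\}.$$
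Direct computation gives
$$L=\Lambda+h,\quad G=h(L+h),\quad s(1-s)=\omega s-c,\quad t(1-t)=\omega t+c.\tag{3.4}$$
In particular $h<\omega$. We also have $\Lambda/2\le(s^2+t^2)/\Lambda=1-\omega\le\Lambda$. Hence $\omega=f(\theta_*)\Lambda>\frac{\theta_*}{1-\theta_*}(1-\omega)$, that is, $\omega>\theta_*$. Thus
$$m<\omega\le1-\Lambda/2.\tag{3.5}$$
We claim that if $s>t$, then $q=t+h$ satisfies
$$q<1,\qquad q(1-q)\ge h(s-t).\tag{3.6}$$
The first inequality follows from $t<\Lambda/2$ and (3.5). For the second, note that
$$q(1-q)-h(s-t)=t(1-q)+h(1-h-s)=t(1-t)-h(L-1).$$
If $s+h\le1$, the middle expression is nonnegative. If $s+h>1$, then $s(1-s)\le1-s<h$. In that case $t(1-t)\ge G-h\ge h(L-1)$, so the last expression is nonnegative.

*Step 2: a variance identity.* Put
$$\lambda=\theta_k/\theta_*,\quad\lambda'=\theta_{k+1}/\theta_*,\quad\tau'=\tau_{k+1},\quad\tau''=\tau_{k+2},\quad n=-d/L,\quad n'=-d'/L.$$
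By (3.1),
$$\lambda'\tau''+1-\lambda'\le\tau',\qquad\tau''-\tau'\le\frac{\theta_*(1-\lambda')}{1-\theta_*}.\tag{3.7}$$
Since $Ln'=\lambda hn+sa+tb$, the vector $n'$ is the mean of $n,0,a,b$ with weights $\lambda h,(1-\lambda)h,s,t$. Therefore
$$\begin{aligned}V&:=\lambda h\|n-n'\|^2+(1-\lambda)h\|n'\|^2+s\|a-n'\|^2+t\|b-n'\|^2\\&=\lambda h\|n\|^2+s\|a\|^2+t\|b\|^2-L\|n'\|^2.\end{aligned}\tag{3.8}$$
Moreover, $\theta_k(1+\theta_k)L^2\le\lambda G=\lambda\omega\Lambda$. With (3.4) and (3.8), this gives
$$W_k(u,d)\le\lambda\omega L\|n\|^2-\omega L\|n'\|^2-\omega V+c(\|a\|^2-\|b\|^2).\tag{3.9}$$

*Step 3: comparison of the residuals.* We claim that
$$Z:=c^+(\tau''\|a'\|^2-\tau'\|a\|^2)+c\tau'(\|a\|^2-\|b\|^2)\le m\big(\tau'V+(1-\lambda')L\|n'\|^2\big).\tag{3.10}$$
This is trivial if $c=0$. If $c<0$, then $0<s<\Lambda/2<1$, so Lemma 2.1(2) gives $\|b\|\le\|a\|$ and $Z\le0$.

Let $c>0$, so that $s>t>0$. Then
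$$Z=c\tau''(\|a'\|^2-\|b\|^2)+c(\tau''-\tau')\|b\|^2.$$
With $x=u+\theta_kd-sa$, we have $b=Ax$ and $a'=A(x-tb-\lambda'hn')$. The number $q'=t+\lambda'h$ is positive and satisfies $\lambda'q\le q'\le q<1$. Lemma 2.1(3) and (3.6) give
$$\|a'\|^2-\|b\|^2\le\frac{(\lambda'h)^2}{q'(1-q')}\|n'-b\|^2\le\frac{\lambda'h^2}{q(1-q)}\|n'-b\|^2\le\frac{\lambda'h}{s-t}\|n'-b\|^2.$$
Since $c/(s-t)\le t$ and $t\|n'-b\|^2\le V$, the first term of $Z$ is at most $h\lambda'\tau''V$.

Next, $c=t(1-t-\omega)\le t(1-\theta_*)$, and $t\|b\|^2\le V+L\|n'\|^2$ by (3.8). By (3.7), the second term of $Z$ is at most $\theta_*(1-\lambda')(V+L\|n'\|^2)$. Adding the two bounds and using the first inequality of (3.7) proves (3.10).

*Step 4: the function $Q_k$.* Define
$$Q_k(u,d)=L\big(\omega\lambda\tau_{k+1}+(\omega-m)(1-\lambda)\big)\|n\|^2+c^+\tau_{k+1}\|a\|^2.$$
By (3.9) and (3.7), the left side of (3.2) is at most
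$$-(\omega-m)(1-\lambda)L\|n\|^2-m(1-\lambda')L\|n'\|^2-\omega\tau'V+Z.$$
By (3.10), this is at most $-(\omega-m)\big((1-\lambda)L\|n\|^2+V\big)$. Since $L=\Lambda+h$, the definition of $V$ gives
$$(1-\lambda)L\|n\|^2+V\ge(1-\lambda)\Lambda\|n\|^2+\tfrac h2\|n-n'\|^2.$$
Thus (3.2) holds for small $\mu>0$.

For (3.3), write
$$\mathcal E_k(u,d)=\|u-p+(\tau_k-1)d\|^2+Q_k(u,d)-\tau_k(\tau_k-1)\|d\|^2.$$
We have $\tau_k(\tau_k-1)\le\lambda\tau_{k+1}\frac{\theta_*}{1-\theta_*}$ and $\frac\omega L=\frac{\theta_*(1+\theta_*)}{1-\theta_*}$. The last two terms of $\mathcal E_k$ therefore add up to at least
$$\Big(\lambda\frac{\theta_*^2}{1-\theta_*}+(1-\lambda)\frac{\omega-m}L\Big)\|d\|^2.$$
This coefficient is bounded away from zero, and $(\tau_k)$ is bounded. So (3.3) holds for small $\mu>0$.

**Case 2: $G=0$.** Now $\theta_k=\theta_*=0$ and $\tau_k=1$. As $(s,t)\notin\{0,1\}^2$, we have $s(1-s)=-t(1-t)\ne0$. Hence $r=\min\{s,t\}$ and $\ell=\max\{s,t\}$ satisfy $0<r<1<\ell$. Also $(\ell-r)^2=1-(\Lambda-1)^2<1$.

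For $x_0\in H$, let $x_1=x_0-\ell Ax_0$, $x_2=x_1-rAx_1$ and $g_i=Ax_i$. By (2.1),
$$\begin{aligned}\|g_0-g_2\|^2&\le2\langle g_0-g_2,\ell g_0+rg_1\rangle\\&=\Lambda(\|g_0\|^2-\|g_2\|^2)+(\ell-r)\|g_0-g_2\|^2+2r\langle g_0-g_2,g_1-g_2\rangle.\end{aligned}$$
Since $\ell-r<1$, Young's inequality yields $K_1,K_2>0$, depending only on $s,t$, such that
$$\|g_0-g_2\|^2\le K_1(\|g_0\|^2-\|g_2\|^2)+K_2\|g_1-g_2\|^2.\tag{3.11}$$
For $\zeta>0$ we define a function $Q^0(u)$ and estimate $J=Q^0(u')-Q^0(u)+W_k(u,d)$.

If $s>t$, then $W_k=t(1-t)(\|a\|^2-\|b\|^2)$, and we take $Q^0=(t(1-t)+\zeta K_1)\|a\|^2$. Lemma 2.1(2) and (3.11) for the triple $(a,b,a')$ give
$$J\le-\big((1-t)^2-\zeta K_2\big)\|b-a'\|^2-\zeta\|a-a'\|^2.$$

If $s<t$, then $W_k=s(1-s)(\|b\|^2-\|a\|^2)$, and we take $Q^0=\zeta K_1\|b\|^2-\zeta(K_2+1)\|a-b\|^2$. Lemma 2.1(2) and (3.11) for the triple $(b,a',b')$ give
$$J\le-\big((1-s)^2-\zeta(K_2+1)\big)\|a-b\|^2-\zeta\|b-b'\|^2-\zeta\|a'-b'\|^2.$$

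In both cases, for small $\zeta$ there is $\mu_0>0$ with $J\le-\mu_0(\|a-b\|^2+\|b-a'\|^2)$. Since $\|a-b\|\le4s\|u-p\|$, we can also ensure $Q^0(u)\ge-\frac12\|u-p\|^2$.

Finally, put $Q_k=Q^0+\zeta'\|d+\Lambda a\|^2$. The identities
$$d'+\Lambda a'=\Lambda(a'-b)+s(b-a),\qquad d-d'=(d+\Lambda a)+t(b-a)$$
give (3.2) for small $\zeta'>0$ and $\mu>0$. Moreover, $\mathcal E_k\ge\frac12\|u-p\|^2+\zeta'\|d+\Lambda a\|^2$ and $\|a\|\le2\|u-p\|$, which gives (3.3). □

We now return to the actual iterates. Set $e_k=\|\varepsilon_k\|$ and
$$E_k=\mathcal E_k(u_k,d_k),\qquad D_k=\|d_{k+1}-d_k\|^2+(\theta_*-\theta_k)\|d_k\|^2,$$
$$X_k=\|d_k\|+\|Au_k\|,\qquad M_k=1+\max_{1\le j\le k}\big(\|u_j-p\|+\|d_j\|\big).$$
Note that $X_k\le2M_k$. We do not yet know that $(M_k)$ is bounded.

**Lemma 3.2.** *There are $C>0$ and a negligible sequence $(\nu_k)$ such that, for all large $k$,*
$$X_k\le C\big(\|d_k\|+\sqrt{D_k}+(\alpha_k+e_k)M_k\big),\tag{3.12}$$
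$$E_{k+1}\le(1-\alpha_k)E_k-\tfrac\mu2D_k+C\alpha_k\big(\langle p,p-u_k\rangle^++M_kX_k\big)+\nu_kM_k^2.\tag{3.13}$$

*Proof.* The letter $C$ denotes constants independent of $k$. Put $y_k=\rho_kv_k$, $\sigma_k=|s_k-s|+|t_k-t|$, and
$$\delta_k=\sigma_kX_k+\alpha_kM_k+e_k,\qquad R_k=\sigma_kX_k^2+\alpha_kM_kX_k+(\alpha_k^2+e_k)M_k^2.$$
Since $\sigma_k$ and $e_k$ are bounded, $\delta_k(X_k+\delta_k)\le CR_k$.

Attach $a,b,d',u',a',b'$ to $k$ and $(u_k,d_k)$. As $A$ is Lipschitz, the vectors $a,b,d',a',b'$ and $v_k-u_k$ have norm at most $CX_k$. With $v=w_k-sa$, we have $b=Av$ and
$$y_k-v=(s-s_k)a-\alpha_kv_k,$$
$$u_{k+1}-u'=d_{k+1}-d'=y_k-v-t_k(Ay_k-b)+(t-t_k)b+\varepsilon_k.$$
Therefore
$$\|Ay_k-b\|+\|u_{k+1}-u'\|+\|d_{k+1}-d'\|\le C\delta_k.\tag{3.14}$$

To prove (3.12), observe that $sa+tb=(s+t-st)a+t(Tw_k-Tv)$ and $\|Tw_k-Tv\|\le s\|a\|$. Hence
$$\|\theta_kd_k-d'\|=\|sa+tb\|\ge(s+t-2st)\|a\|.$$
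The factor $s+t-2st=G+(s-t)^2$ is positive because $(s,t)\notin\{0,1\}^2$. Since $\|Au_k\|\le\|a\|+2\|d_k\|$, it follows from (3.14) that $X_k\le C(\|d_k\|+\sqrt{D_k}+\delta_k)$. For large $k$, the term $C\sigma_kX_k$ can be absorbed on the left. This gives (3.12).

For (3.13), put $\varphi_k=\|u_k-p\|^2$. Expanding squares and using Lemma 2.1(1), we obtain
$$\begin{aligned}\|w_k-p\|^2&=\varphi_k+\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|d_k\|^2,\\ \|v_k-p\|^2&\le\|w_k-p\|^2-s_k(1-s_k)\|a\|^2,\\ \|y_k-p\|^2&=\|v_k-p\|^2-2\alpha_k\langle v_k,v_k-p\rangle+\alpha_k^2\|v_k\|^2,\\ \varphi_{k+1}&\le\|y_k-p\|^2-t_k(1-t_k)\|Ay_k\|^2+Ce_kM_k.\end{aligned}$$
Add these relations, and replace $s_k,t_k,Ay_k,v_k$ by $s,t,b,u_k$. Each replacement costs at most $CR_k$, so
$$\varphi_{k+1}-\varphi_k-\theta_k(\varphi_k-\varphi_{k-1})\le W_k(u_k,d_k)-2\alpha_k\langle u_k,u_k-p\rangle+CR_k.\tag{3.15}$$
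By (3.1), $E_{k+1}-E_k$ equals $\tau_{k+1}$ times the left side of (3.15), plus $Q_{k+1}(u_{k+1},d_{k+1})-Q_k(u_k,d_k)$.

The function $Q_{k+1}$ is a quadratic form with bounded coefficients in vectors that are uniformly Lipschitz functions of its argument. Hence (3.14) gives
$$|Q_{k+1}(u_{k+1},d_{k+1})-Q_{k+1}(u',d')|+\big|\|d_{k+1}-d_k\|^2-\|d'-d_k\|^2\big|\le C\delta_k(X_k+\delta_k).$$
Applying (3.2), we conclude that
$$E_{k+1}\le E_k-\mu D_k-2\tau_{k+1}\alpha_k\varphi_k+2\tau_{k+1}\alpha_k\langle p,p-u_k\rangle+CR_k.$$
The definition of $E_k$ gives $E_k\le\varphi_k+CM_kX_k$, so $-2\tau_{k+1}\varphi_k\le-E_k+CM_kX_k$.

The sequence $\alpha_k^2+e_k$ is negligible, so only the term $C\sigma_kX_k^2$ of $CR_k$ remains. Under Assumption 2(b), it is at most $4C\sigma_kM_k^2$, and $(\sigma_k)$ is negligible. Under Assumption 2(a), we have $\|d_k\|^2\le D_k/(\theta_*-\theta)$. Then (3.12) and $\sigma_k\to0$ bound the term by $\frac\mu2D_k+C(\alpha_k^2+e_k)M_k^2$ for large $k$. In both cases (3.13) follows. □

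**Theorem 3.1.** *Let $T:H\to H$ be a $\kappa$-strict pseudo-contraction with $F(T)\neq\emptyset$, and let $(u_k)$ be generated by Algorithm 3.1. Under Assumptions 1 and 2, $(u_k)$ converges strongly to $P_{F(T)}(0)$.*

*Proof.* Make the reductions of Remark 3.1, and let $C$ be the constant of Lemma 3.2. When $\theta_k=\theta_*$, the quantity $D_k$ controls only second differences of the iterates. We recover the first differences by averaging over a window.

Fix $\zeta>0$. By Lemma 2.3 there is $K>0$ with
$$C\big(\langle p,p-u_k\rangle^++M_kX_k\big)\le\zeta M_k^2+KM_kX_k.\tag{3.16}$$
For $N\ge2$ and $k>N$, set
$$\bar D_k=\frac1N\sum_{j=0}^{N-1}D_{k-j},\qquad Y_k=\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)D_{k-j}.$$
Then $Y_{k+1}=Y_k+D_k-\bar D_k$ and $0\le Y_k\le N\bar D_k$. The identity $Nd_k=u_k-u_{k-N}+\sum_{j=0}^{N-1}(d_k-d_{k-j})$ gives
$$\|d_k\|+\sqrt{D_k}\le\frac{2M_k}N+\sum_{j=0}^{N-1}\sqrt{D_{k-j}}\le\frac{2M_k}N+N\sqrt{\bar D_k}.$$
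Choose $N$ with $2CK/N\le\zeta$. By (3.12) and Young's inequality, there is $K'$ such that, for large $k$,
$$KM_kX_k\le3\zeta M_k^2+K'\bar D_k.\tag{3.17}$$
Put $\tilde E_k=E_k+\frac\mu2Y_k$ for $k>N$, and $\tilde E_k=E_k$ otherwise. Combining (3.13), (3.16) and (3.17), we find
$$\tilde E_{k+1}\le(1-\alpha_k)\tilde E_k-\Big(\frac\mu2-\alpha_k\Big(K'+\frac{\mu N}2\Big)\Big)\bar D_k+(4\zeta\alpha_k+\nu_k)M_k^2.$$
Since $\alpha_k\to0$, for all large $k$ we have
$$\tilde E_{k+1}\le(1-\alpha_k)\tilde E_k+(4\zeta\alpha_k+\nu_k)M_k^2.\tag{3.18}$$

*Boundedness.* Let $B_k=\max\{1,\tilde E_1,\dots,\tilde E_k\}$. By (3.3) and $\tilde E_j\ge E_j$, we have $M_k^2\le C_1B_k$ with $C_1$ independent of $\zeta$. Take $\zeta=1/(5C_1)$. For large $k$, $\nu_k\le\zeta\alpha_k+\nu_k'$ with $(\nu'_k)$ nonnegative and summable. Then (3.18) gives $B_{k+1}\le(1+C_1\nu_k')B_k$. Hence $M=\sup_kM_k$ is finite.

*Convergence.* Let $\zeta>0$ be arbitrary again. By (3.18), Lemma 2.2 applies to $(\tilde E_k-4\zeta M^2)^+$. Thus $\limsup E_k\le4\zeta M^2$. Letting $\zeta\to0$ and using (3.3), we obtain $u_k\to p$. □

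The next theorem shows that neither (1.4) nor the exclusion of the four points can be relaxed.

**Theorem 3.2.** *Let $\kappa<1$ and $\varepsilon_k=0$.*

1. *Suppose that $s_k\to s$, $t_k\to t$, $s+t>0$, $0<\rho_k\to1$, $\theta_k=\theta\in[0,1)$ and $f(\theta)>\Gamma_\kappa(s,t)$. Then $\|u_k\|\to\infty$ for some linear $\kappa$-strict pseudo-contraction of $\mathbb R^2$ and some $u_0,u_1$.*
2. *Suppose that $(s_k,t_k)=(s,t)\in\{0,1-\kappa\}^2$ and $\theta_k=0$. Then there are a $\kappa$-strict pseudo-contraction of $\mathbb R$ with a unique fixed point, a sequence $(\rho_k)$ satisfying Assumption 1(2), and a starting point for which $(u_k)$ does not converge to that fixed point.*

*Proof.* The first reduction in Remark 3.1 is reversible, so we may take $\kappa=0$.

(1) Identify $\mathbb R^2$ with $\mathbb C$, and let $Tx=e^{i\phi}x$ with $\phi>0$ small. Then
$$u_{k+1}=\chi_k\big((1+\theta)u_k-\theta u_{k-1}\big),$$
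where $\chi_k\ne0$ and $\chi_k\to\chi=(1-s+se^{i\phi})(1-t+te^{i\phi})$.

At $\phi=0$, the equation $z^2=\chi((1+\theta)z-\theta)$ has the simple root $1$. For small $\phi$ it therefore has a root $z=e^\xi$ with $\xi=O(\phi)$. Take logarithms in $\chi=e^\xi/(1+\theta(1-e^{-\xi}))$. With $\Lambda=s+t$ and $G=s(1-s)+t(1-t)$, we get
$$i\Lambda\phi-\frac G2\phi^2=(1-\theta)\xi+\frac{\theta(1+\theta)}2\xi^2+O(\phi^3).$$
Hence $\xi=i\Lambda\phi/(1-\theta)+O(\phi^2)$, and
$$(1-\theta)\operatorname{Re}\xi=\tfrac12\big(f(\theta)\Lambda^2-G\big)\phi^2+O(\phi^3).$$
We can thus fix $\phi$ with $|z|>1$ and $\theta|\chi|<|z|^2$.

If $\theta=0$, then $\chi=z$, and any $u_1\ne0$ works. Let $\theta>0$. The function $r\mapsto\chi(1+\theta-\theta/r)$ fixes $z$, and its derivative there has modulus less than $1$. So it maps a small closed disc $\Delta\subset\{|r|>1\}$ centred at $z$ into the interior of $\Delta$. The functions $r\mapsto\chi_k(1+\theta-\theta/r)$ then map $\Delta$ into itself for all $k\ge k_0$, with $k_0$ large.

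Choose $u_0,u_1$ by solving the recurrence backwards from $u_{k_0-1}=1$, $u_{k_0}=z$. By induction, $u_k/u_{k-1}\in\Delta$ for $k\ge k_0$. Hence $|u_k|\to\infty$.

(2) We use an example of a kind known for Halpern's iteration; compare [17]. Let $Tx=2-x$, so that $F(T)=\{1\}$. Let $\rho_k=1$ for odd $k$ and $\rho_k=1-1/k$ for even $k$. Take $u_1=0$ if $t=0$, and $u_1=2$ if $t=1$. Then $(u_k)_{k\geq1}$ is constant when $s=t$, and alternates between $0$ and $2$ when $s\ne t$. □

Theorems 3.1 and 3.2 together give the characterization.

**Corollary 3.1.** *Fix $\kappa<1$, $\theta\in[0,1)$ and $s,t\ge0$. For Algorithm 3.1 with $s_k=s$, $t_k=t$ and $\varepsilon_k=0$, the following are equivalent.*

1. *We have $u_k\to P_{F(T)}(0)$ for every real Hilbert space, every $\kappa$-strict pseudo-contraction $T$ with a fixed point, all $u_0,u_1$, every $(\theta_k)\subset[0,\theta]$, and every $(\rho_k)$ satisfying Assumption 1(2).*
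2. *$(s,t)\notin\{0,1-\kappa\}^2$ and $f(\theta)\le\Gamma_\kappa(s,t)$.*

For the regime of [5], Theorem 3.1 reads as follows.

**Corollary 3.2.** *Let $T$ be a $\kappa$-strict pseudo-contraction with a fixed point. Suppose that $s_k\to1$, $t_k\to t\in(0,1)$, $(\theta_k)\subset[0,\theta]$, and Assumption 1(2),(3) hold. If*
$$\kappa(1+t)+f(\theta)(1+t)^2<t(1-t),$$
*then $u_k\to P_{F(T)}(0)$. Equality is allowed if $|s_k-1|+|t_k-t|$ is negligible.*

For example, when $\kappa=0$ and $t=1/3$, the limit used in [5, Remark 3.1], the critical inertia is $(4\sqrt2-5)/7\approx0.094$. When $\theta=0$ and $t=\sqrt2-1$, the critical value of $\kappa$ is $3-2\sqrt2$.

The hypotheses of [5] also allow the exceptional limit $(s,t)=(1,0)$. There, Theorem 3.2 rules out every positive constant inertia and every $\kappa>0$, and shows that Assumption 1 alone is not enough. For completeness we treat this case too. The argument is that of [3, 5].

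**Proposition 3.1.** *Let $T$ be nonexpansive with a fixed point, and let $s_k,t_k\in[0,1]$. Suppose that Assumption 1 holds with $(s,t)=(1,0)$ and $\theta=0$, and that*
$$\gamma_k=|s_{k+1}-s_k|+|t_{k+1}-t_k|+|\rho_{k+1}-\rho_k|$$
*is negligible. Then $u_k\to P_{F(T)}(0)$.*

*Proof.* By Remark 3.1 we may take $\theta_k=0$. The mapping $U_k$ is now $\rho_k$-Lipschitz. By Lemma 2.2, removing the errors changes the iterates by a null sequence, so we may assume $u_{k+1}=U_ku_k$.

Since $\|U_kp-p\|\le\alpha_k\|p\|$, the sequence $(u_k)$ is bounded. Hence $\|d_{k+2}\|\le\rho_k\|d_{k+1}\|+C\gamma_k$, and $d_k\to0$. As $u_{k+1}-Tu_k\to0$, it follows that $u_k-Tu_k\to0$ and $\rho_kv_k-u_k\to0$. Lemma 2.3 then gives $\limsup\langle p,p-\rho_kv_k\rangle\le0$. Finally,
$$\|u_{k+1}-p\|^2\le\|\rho_kv_k-p\|^2\le(1-\alpha_k)\|u_k-p\|^2+2\alpha_k\langle p,p-\rho_kv_k\rangle,$$
and Lemma 2.2 applies. □

**Remark 3.2.** Under the hypotheses of [5, Theorem 3.1], Assumption 1 holds with $\theta=0$, $s=1$ and some $t\in[0,1)$. That theorem therefore follows from Theorem 3.1 when $t>0$, and from Proposition 3.1 when $t=0$.

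## 4. Applications to Monotone Inclusions

Let $\Psi,\Omega:H\to2^H$ be maximal monotone. Let $\Phi:H\to H$ be $\beta$-cocoercive with $\beta>0$, that is, $\langle x-y,\Phi x-\Phi y\rangle\ge\beta\|\Phi x-\Phi y\|^2$ for all $x,y$. We look for a point of
$$\operatorname{zer}(\Psi+\Omega+\Phi)=\{x\in H:0\in\Psi x+\Omega x+\Phi x\}.$$
For $\eta>0$, write $J_{\eta\Psi}=(I+\eta\Psi)^{-1}$, and likewise for $\Omega$. The Davis–Yin operator
$$T=J_{\eta\Psi}\circ(2J_{\eta\Omega}-I-\eta\Phi\circ J_{\eta\Omega})+I-J_{\eta\Omega}\tag{4.1}$$
satisfies $\operatorname{zer}(\Psi+\Omega+\Phi)=J_{\eta\Omega}(F(T))$ by [18, Lemma 2.2].

**Theorem 4.1.** *Suppose that $\operatorname{zer}(\Psi+\Omega+\Phi)\neq\emptyset$ and $0<\eta<4\beta$. Apply Algorithm 3.1 to (4.1), under Assumptions 1 and 2 with $\kappa=\eta/(2\beta)-1$. Then $u_k\to p=P_{F(T)}(0)$ and $J_{\eta\Omega}u_k\to J_{\eta\Omega}p\in\operatorname{zer}(\Psi+\Omega+\Phi)$, both strongly.*

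*Proof.* By Theorem 3.1 and the continuity of $J_{\eta\Omega}$, it suffices to show that $T$ is a $\kappa$-strict pseudo-contraction. This estimate is known [19, 20], and we recall its proof.

For $x\in H$, put $y=J_{\eta\Omega}x$, $g=\Phi y$ and $z=J_{\eta\Psi}(2y-x-\eta g)$. Then $x-Tx=y-z$. Let a bar denote the difference between the values of a quantity at two points. Monotonicity gives $\langle\bar x-\bar y,\bar y\rangle\ge0$ and $\langle2\bar y-\bar x-\eta\bar g-\bar z,\bar z\rangle\ge0$. Adding these and using $\langle\bar g,\bar y\rangle\ge\beta\|\bar g\|^2$, we get
$$\langle\bar x,\bar y-\bar z\rangle\ge\|\bar y-\bar z\|^2+\eta\langle\bar g,\bar z\rangle\ge\Big(1-\frac\eta{4\beta}\Big)\|\bar y-\bar z\|^2=\frac{1-\kappa}2\|\bar y-\bar z\|^2.$$
This is equivalent to the required inequality. □

**Remark 4.1.** Theorem 4.1 of [5] requires $\eta<2\beta$ and (1.2). The methods of [19, 20] reach $\eta>2\beta$ by under-relaxing every step. Here the first step may be left unrelaxed. For $s_k=1$, $t_k=t\in(0,1)$ and $(\theta_k)\subset[0,\theta]$, Assumption 2 becomes
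$$\eta\le2\beta\Big(1+\frac{t(1-t)}{1+t}-(1+t)f(\theta)\Big).$$
For $t=\sqrt2-1$ and $\theta=0$, the bound is $(8-4\sqrt2)\beta\approx2.34\beta$.

The image restoration model of [5], $\min_x\frac12\|Bx-y\|^2+\tau\|x\|_1$ with $B\ne0$, corresponds to $\Omega=0$, $\Psi=\tau\partial\|\cdot\|_1$, $\Phi x=B^*(Bx-y)$ and $\beta=\|B\|^{-2}$. Under the assumptions of Theorem 4.1, the iterates converge to its minimizer of least Euclidean norm.

## 5. Conclusion

For constant relaxation parameters, we have determined exactly when (1.1) converges strongly to the fixed point of minimal norm for all $\kappa$-strict pseudo-contractions with a fixed point, all inertial sequences in $[0,\theta]$, and all vanishing, nonsummable regularizations. The answer is inequality (1.4), with four exceptional pairs removed. Where the inequality is strict, arbitrary convergent relaxation sequences are allowed. Where it fails, the iterates can be unbounded for a linear mapping of the plane.

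These results concern convergence only, and we make no claim that inertia improves its speed. Relaxation sequences without a limit, and sequences that approach the boundary of the region slowly, are not covered by Theorem 3.1.
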